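# Cesàro means of nonexpansive mappings need not have a polynomial rate in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck's theorem states that the Cesàro means of a nonexpansive self-mapping of a bounded closed convex subset of a uniformly convex Banach space are approximate fixed points. In Hilbert spaces the residual of the $n$-th mean is $O(n^{-1/2})$. We show that no polynomial rate survives under arbitrarily small changes of the norm. We construct a uniformly convex and uniformly smooth renorming of $\ell_2$, with quadratic modulus of convexity, in which the residual of one orbit stays above $\exp(-B\sqrt{\log n\,\log\log n})$ for all large $n$, whatever convex weights are used. We also prove the bound $\exp(-c\sqrt{\log n})$ in every space with a modulus of convexity of power type. The worst-case rate for this class of spaces is therefore $\exp(-(\log n)^{1/2+o(1)})$.

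*Mathematics Subject Classification.* 47H09, 47H10, 47H25, 46B20.

*Key words and phrases.* Cesàro means, nonexpansive mapping, asymptotic regularity, uniformly convex space, Halpern iteration.

## 1. Introduction

Let $C$ be a nonempty bounded closed convex subset of a real Banach space $X$ and let $T:C\to C$ be nonexpansive. The Cesàro means of $x\in C$ are
$$S_nx=\frac1n\sum_{i=0}^{n-1}T^ix .$$
Baillon [2] proved that in Hilbert spaces they converge weakly to a fixed point. Strong convergence can fail, even for firmly nonexpansive mappings [4]. Algorithms therefore combine these means with a Halpern or viscosity step, and they rely on the following result.

**Theorem 1.1** (Bruck [6]). *If $X$ is uniformly convex, then $\|S_nx-TS_nx\|\to0$ uniformly in $x\in C$ and in the nonexpansive mapping $T:C\to C$.*

Arfat, Kumam, Khan and Ngiamsunthorn [1] quote this theorem as their Lemma 2.4, in a study of accelerated visco-Cesàro methods. They also recall that Cesàro means coincide with Halpern's iteration [10] for linear operators. With suitable parameters, Halpern's iteration has residual $O(1/n)$ in every normed space [13]. This raises the question of how fast the convergence in Theorem 1.1 is. Put
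$$R_n(X)=\sup\{\|S_nx-TS_nx\|:\ \operatorname{diam}C\le1,\ T:C\to C\text{ nonexpansive},\ x\in C\}.$$

In Hilbert spaces, Zarantonello's inequality [15] gives $R_n=O(n^{-1/2})$. Its substitute in uniformly convex spaces is Bruck's inequality [5, 6]. For a strictly increasing function $\gamma$ and every nonexpansive $T:C\to X$,
$$\gamma\Big(\Big\|T\Big(\sum_i\lambda_ix_i\Big)-\sum_i\lambda_iTx_i\Big\|\Big)\le\max_{i,j}\big(\|x_i-x_j\|-\|Tx_i-Tx_j\|\big) \tag{1.1}$$
holds for all convex combinations. Freund and Kohlenbach made $\gamma$ explicit in [8] and extracted an explicit rate for Theorem 1.1 in [9]; see also [11]. Their bounds iterate the modulus of convexity a number of times that grows at least like a power of $1/\varepsilon$. Even for a quadratic modulus, they need a number of steps at least exponential in a power of $1/\varepsilon$ to reach residual $\varepsilon$. To our knowledge, no example slower than a power of $n$ was known for a modulus of power type.

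We show that the true worst case lies strictly between polynomial and logarithmic decay. For a suitable renorming $X$ of $\ell_2$ and all large $n$,
$$\exp\big(-B\sqrt{\log n\,\log\log n}\big)\le R_n(X)\le\exp\big(-c\sqrt{\log n}\big). \tag{1.2}$$
The upper bound holds in every space with a modulus of convexity of power type. The lower bound is the main result. It applies to every convex combination of the iterates, so adaptive weights do not help. For Cesàro means it also holds for an averaged mapping, whose unaveraged iterates have residual $O(n^{-1/2})$.

Section 2 fixes notation and collects two facts on uniform convexity. Section 3 proves (1.2). Section 4 applies the results to approximate fixed points and to Halpern and viscosity iterations. The example in Section 5 shows that the upper bound cannot be obtained by improving (1.1).

## 2. Preliminaries

All spaces have dimension at least two, and $|\cdot|$ denotes a Euclidean norm. The moduli of convexity and smoothness of $X$ are
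$$\delta_X(t)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\},$$
$$\rho_X(t)=\sup\Big\{\frac{\|x+h\|+\|x-h\|}2-1:\ \|x\|=1,\ \|h\|=t\Big\}.$$
Always $\delta_X(t)\le t/2$. The modulus of convexity is *of power type* if $\delta_X(t)\ge ct^q$ for some $c,q>0$.

A self-mapping is *averaged* if it equals $\frac12(Id+T')$ for a nonexpansive self-mapping $T'$. We write
$$F_\sigma(T)=\{x\in C:\|x-Tx\|\le\sigma\}.$$
We use freely that the residual $\|x-Tx\|$ is a $2$-Lipschitz function of $x$.

**Lemma 2.1** (Figiel [7]; see [12, Section 1.e]). *The function $\delta_X(t)/t$ is nondecreasing. Moreover, there are $a,b\in(0,1]$ such that $\delta_{L_2([0,1];X)}(t)\ge a\,\delta_X(bt)$.*

**Lemma 2.2.** *Let $\|\cdot\|=H+P$, where $H$ is a Hilbert norm and $P$ is a seminorm with $P\le H/10$. Then*
$$\Big\|\frac{x+y}2\Big\|^2+\frac12\Big\|\frac{x-y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2 . \tag{2.1}$$
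*Inequality (2.1) passes to $\ell_2$-sums and implies $\delta_X(t)\ge t^2/16$.*

*Proof.* Put $u=(x+y)/2$, $d=(x-y)/2$ and
$$\Lambda=\tfrac12\big|\|x\|-\|y\|\big|,\qquad \Lambda'=\tfrac12|H(x)-H(y)|.$$
The triangle inequality for $P$ and the parallelogram law give
$$\Big(\frac{\|x\|+\|y\|}2\Big)^2-\|u\|^2\ge\Big(\frac{H(x)+H(y)}2\Big)^2-H(u)^2=H(d)^2-\Lambda'^2 .$$
Since $\Lambda'\le H(d)$ and $|\Lambda-\Lambda'|\le P(d)\le H(d)/10$, we have $\Lambda'^2-\Lambda^2\le H(d)^2/5$. Hence
$$\frac{\|x\|^2+\|y\|^2}2-\|u\|^2\ge H(d)^2-\Lambda'^2+\Lambda^2\ge\frac45H(d)^2\ge\frac12\|d\|^2 .$$
The last two assertions are immediate. □

## 3. Main results

**Theorem 3.1.** *Let $1<r<2$ and $\kappa>0$. There is a norm on $\ell_2$ with $\|\cdot\|_2\le\|\cdot\|\le(1+\kappa)\|\cdot\|_2$ such that the resulting space $X$ satisfies*
$$\delta_X(t)\ge t^2/16,\qquad \rho_X(t)=O(t^r).$$
*Moreover, there is $B>0$ such that the following hold with $\varepsilon_n=\exp(-B\sqrt{\log n\,\log\log n})$.*

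(i) *There are a compact convex set $C\subset X$ of diameter at most $1$, a nonexpansive $T:C\to C$ and $\xi\in C$ such that, for all large $n$,*
$$\|z-Tz\|\ge\varepsilon_n\quad\text{for every } z\in\operatorname{conv}\{\xi,T\xi,\dots,T^n\xi\}.$$

(ii) *There are a compact convex set $C\subset X$ of diameter at most $1$, an averaged $T:C\to C$ and $\xi\in C$ such that $\|S_n\xi-TS_n\xi\|\ge\varepsilon_n$ for all large $n$.*

**Theorem 3.2.** *Let $X$ be uniformly convex. There is a constant $A\ge1$ with the following property. Let $0<\varepsilon\le1/2$ and*
$$\sigma=\delta_X(\varepsilon^2/A)^{A\log(1/\varepsilon)}.$$
*Then, for every closed convex $C\subset X$ of diameter at most $1$ and every nonexpansive $T:C\to C$,*

(i) $\operatorname{conv}F_\sigma(T)\subset F_\varepsilon(T)$;

(ii) $\|S_nx-TS_nx\|\le\varepsilon$ *for all $x\in C$ and $n\ge\sigma^{-2}$.*

*In particular, if $\delta_X$ is of power type, then $R_n(X)\le\exp(-c\sqrt{\log n})$ for some $c>0$ and all large $n$.*

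Together these theorems give (1.2). The proof of Theorem 3.1 requires a finite-dimensional construction and three lemmas.

### The construction

The mapping will contract a vector $x$ at a rate of order $|x|^{-K}$, so that it moves the centre of a simplex much more than the vertices. It reads this rate from auxiliary coordinates $y$, which hold magnified copies of $x$. The norm is nearly insensitive to small changes of $y$, and these alter the rate only slightly. For large changes of $y$, the contraction of the $y$-coordinates compensates for the change of rate.

Fix an integer $p\ge7/(2-r)$. Throughout, $K\ge K_0$, where $K_0$ is a sufficiently large integer depending on $p$ and $\kappa$. Put
$$L=8K,\quad N=N_K=L^K,\quad \theta=N^{-p},\quad \eta=\theta^2N^4,\quad \beta=\eta/16,\quad \mu=N^{-K/3}.$$
Let $I=\{0\}\cup\{1,\dots,N\}^2$. Since $\#I\le2N^2$ and $\theta^{2-r}\le N^{-7}$,
$$\eta\,\#I\le2\theta^r/N. \tag{3.1}$$

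**The norm.** On $E_K=\mathbb R^N\times\mathbb R^I$ define
$$H(v,w)=\big(|v|^2+\theta^2|w|^2\big)^{1/2},\qquad P_\alpha(v,w)=\Big(H(v,w)^2+\int_1^2\max\{|w_\alpha|,c|v|\}^2\,dc\Big)^{1/2},$$
and
$$\|\cdot\|=H+\eta\sum_{\alpha\in I}P_\alpha .$$
Each $P_\alpha$ is a norm with $H\le P_\alpha\le2H/\theta$. By (3.1),
$$H\le\|\cdot\|\le(1+4/N)H. \tag{3.2}$$

**The domain.** Define $\ell:\mathbb R^N\to\mathbb R^I$ by
$$\ell_0(x)=0,\qquad \ell_{(i,j)}(x)=L\sqrt{N/j}\;x_i .$$
Let $D$ be the set of $(x,y)\in E_K$ such that $x\ge0$, $|x|\le1$, $0\le y_0\le1$ and
$$\max\{y_0,\ell_\alpha(x)\}\le y_\alpha\le\ell_\alpha(x)+2y_0\qquad(\alpha\in I). \tag{3.3}$$
This set is compact and convex, contains $0$, and lies in the ball of radius $4$. It has interior points: take $x>0$ small, $y_0=1/2$ and $y_\alpha=\ell_\alpha(x)+3/4$ for $\alpha\ne0$.

**The mapping.** Let $Q(y)$ be the $N$-th largest coordinate of $y$. For $t\ge0$ put
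$$g(t)=(1+\sqrt N\,t)^{-K},\qquad G(t)=\int_t^\infty g=\frac{(t+N^{-1/2})\,g(t)}{K-1}.$$
Then $G(1/4)\le g(1/4)\le\mu$. On $D$ define $\chi=\chi(y)=\beta g(Q(y))$ and
$$V(x,y)=\Big((1-\chi)x,\ \big(y_\alpha+G(y_\alpha+|x|)\big)_{\alpha\in I}\Big),\qquad W=(1-\mu)V.$$

**Lemma 3.3.** *The space $E_K$ satisfies (2.1). There is an absolute constant $c_0$ such that*
$$\|z+h\|^2+\|z-h\|^2-2\|z\|^2\le c_0\big(\|h\|^2+\|h\|^r\|z\|^{2-r}\big)\qquad(z,h\in E_K). \tag{3.4}$$

*Proof.* The first claim follows from (3.2) and Lemma 2.2.

For the second, assume $z\neq0$ and write $\Delta^2\varphi=\varphi(z+h)+\varphi(z-h)-2\varphi(z)$. The symbol $\lesssim$ hides absolute constants. For $a,b\ge0$,
$$\int_1^2\max\{a,cb\}^2dc=\begin{cases}\frac73b^2,&a\le b,\\[2pt] \frac{2a^3}{3b}-a^2+\frac83b^2,&b<a<2b,\\[2pt] a^2,&a\ge2b.\end{cases} \tag{3.5}$$
With $a=|w_\alpha|$ and $b=|v|$, this is a $C^1$ function of $(v,w_\alpha)$. On each of the three regions its Hessian is bounded by an absolute constant. Thus $\Delta^2(P_\alpha^2)\lesssim H(h)^2/\theta^2$.

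By concavity of the square root, $\Delta^2P_\alpha\le\Delta^2(P_\alpha^2)/(2P_\alpha(z))$. Also $\Delta^2P_\alpha\le2P_\alpha(h)\le 4H(h)/\theta$. With $u=H(h)/(\theta H(z))$ we obtain
$$\Delta^2P_\alpha\lesssim H(z)\min\{u,u^2\}\le\theta^{-r}H(h)^rH(z)^{1-r}.$$
The same estimate holds for $H$ without the factor $\theta^{-r}$. By (3.1) and (3.2), $\Delta^2\|\cdot\|\lesssim\|h\|^r\|z\|^{1-r}$. Finally, $\Delta^2(\|\cdot\|^2)\le2\|z\|\,\Delta^2\|\cdot\|+2\|h\|^2$. □

**Lemma 3.4.** *$W$ is a nonexpansive mapping of $D$ into $D$.*

*Proof.* We divide the argument into three steps.

**Step 1.** *Pointwise estimates.* Let $x\ge0$, $x\ne0$ and $t>0$. The number of indices with $\ell_\alpha(x)\ge t$ is
$$\sum_i\min\big\{N,\lfloor L^2Nx_i^2/t^2\rfloor\big\}.$$
This is less than $N$ if $t>L|x|$. It is at least $N$ if $t=L|x|/2$, since $\sum_i\lfloor4Nx_i^2/|x|^2\rfloor\ge3N$. Hence $L|x|/2\le Q(\ell(x))\le L|x|$, which also holds for $x=0$.

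Now let $(x,y)\in D$, and write $s=y_0$, $Q=Q(y)$ and $g_\alpha=g(y_\alpha+|x|)$. By (3.3),
$$\max\{s,4K|x|\}\le Q\le L(s+|x|).$$
The form of $g$ then gives
$$g(s+|x|)\le Ng(Q),\qquad g(Q)\le2g(Q+|x|),\qquad |g'(Q)|\,|x|\le g(Q)/4. \tag{3.6}$$
Choose an index $*$ with $y_*=Q$. Since $g_\alpha\le g(s+|x|)$, the first two inequalities imply
$$\theta^2\sum_\alpha g_\alpha\le2\theta^2N^3g(Q)\le\frac\chi2,\qquad \chi\le\frac{\eta g_*}8. \tag{3.7}$$
Moreover $\chi\le2\beta g(s+|x|)$ and $2\beta L\sqrt N\le1/K$. Therefore
$$\chi\,\ell_\alpha(x)\le|x|\,g(s+|x|)/K\le G(s+|x|). \tag{3.8}$$

**Step 2.** *Invariance of $D$.* Write $V(x,y)=(x',y')$. The function $t\mapsto t+G(t+|x|)$ is nondecreasing, so $y'_\alpha\ge y'_0$ and $y_0'\le1+\mu$. Also $y'_\alpha\ge y_\alpha\ge\ell_\alpha(x)\ge\ell_\alpha(x')$. By (3.8),
$$y'_\alpha\le\ell_\alpha(x')+\chi\ell_\alpha(x)+2s+G(s+|x|)\le\ell_\alpha(x')+2y'_0 .$$
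Thus $(x',y')$ satisfies the homogeneous conditions (3.3). Multiplication by $1-\mu$ restores the bound $y_0\le1$. Hence $W(D)\subset D$.

**Step 3.** *Nonexpansiveness.* Consider an interior point of $D$ whose $y$-coordinates are distinct. There $V$ is smooth, and its derivative sends $(v,w)$ to $(v',w')$, where
$$v'=(1-\chi)v-\beta g'(Q)w_*x,\qquad w'_\alpha=(1-g_\alpha)w_\alpha-g_\alpha\frac{\langle x,v\rangle}{|x|}.$$
Put $a=|w_*|$, $b=|v|$, $e=\max\{a-2b,0\}$ and $\tilde b=(1-\chi/2)b$. By (3.6),
$$|v'|\le(1-\chi)b+\frac{\chi a}4\le\tilde b+\frac{\chi e}4,\qquad |w'_\alpha|\le(1-g_\alpha)|w_\alpha|+g_\alpha b. \tag{3.9}$$

Let $J$ be any of the norms $H$, $P_\alpha$. It depends on $v$ only through $|v|$, and it is nondecreasing in $|v|$. Write $J$ for its value at $(v,w)$ and $J'$ for its value at $(v',w')$. Write $\tilde J$ for its value when the first component has length $\tilde b$ and the second is $w'$.

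By (3.7) and (3.9),
$$\tilde H^2\le(1-\chi/2)b^2+\theta^2\sum_\alpha\big(w_\alpha^2+g_\alpha b^2\big)\le H^2 .$$
For $1\le c\le2$ we also have $\max\{|w'_\alpha|,c\tilde b\}\le\max\{|w_\alpha|,cb\}$. Thus $\tilde J\le J$ for every $J$. If $e=0$, then $J'\le\tilde J$, and so $\|(v',w')\|\le\|(v,w)\|$.

Suppose $e>0$, and put $\Gamma=ae/(H+a)$. By (3.5), as a function of $u=|v|$, each $J$ is $2$-Lipschitz and satisfies $\partial_u(J^2)\le7u$. Since $\tilde b+\chi e/4\le a/2$, it follows that
$$J'\le\tilde J+\chi e/2,\qquad J'^2\le\tilde J^2+\chi ae. \tag{3.10}$$
Using $\tilde J\le J$ and $J\ge H$, we obtain
$$J'\le J+\frac{\chi e}2\min\Big\{1,\frac aH\Big\}\le J+\chi\Gamma. \tag{3.11}$$

The norm $P_*$ decreases by a definite amount. Indeed, $P_*^2=H^2+a^2$, and $\max\{|w'_*|,c\tilde b\}\le a-g_*e$ for $1\le c\le 2$. Hence $\tilde P_*^2\le P_*^2-g_*ae$. By (3.10) and $\chi\le g_*/2$, we get $P_*'^2\le P_*^2-g_*ae/2$. Since $P_*\le H+a$,
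$$P_*'\le P_*-g_*\Gamma/4. \tag{3.12}$$
Adding (3.11) and (3.12) with their weights, and using (3.1) and (3.7), gives
$$\|(v',w')\|-\|(v,w)\|\le\Big(\chi(1+\eta\,\#I)-\frac{\eta g_*}4\Big)\Gamma\le0 .$$

A segment joining two interior points with distinct $y$-coordinates meets the hyperplanes $y_\alpha=y_{\alpha'}$ in finitely many points. Integration along it shows that $V$ does not increase the distance between its endpoints. Such points are dense in $D$ and $V$ is continuous. Therefore $V$ and $W$ are nonexpansive. □

Let $\Sigma=\operatorname{conv}\{e_1,\dots,e_N\}\subset\mathbb R^N$, and let $m$ be its barycentre, so $|m|=N^{-1/2}$. Put $f(x)=(x,\ell(x))$. Then $f(\Sigma)\subset D$.

Let $U$ shift the index $i$ cyclically in both $x_i$ and $y_{(i,j)}$, leaving $y_0$ fixed. It is a linear isometry of $E_K$ that preserves $D$, and $Uf(x)=f(Ux)$.

**Lemma 3.5.** *Let $x\in\Sigma$.*

(a) *If $|x|\ge1/4$, then $\|Wf(x)-f(x)\|\le8\mu$.*

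(b) *If $|x|\le2N^{-1/2}$, then the $y_0$-coordinate of $Wf(x)$ is at least $N^{-2}$.*

(c) *In all cases, $\|UWf(x)-f(x)\|\ge\theta N^{-2}$.*

*Proof.* (a) Here $\chi\le g(1/4)\le\mu$ and $G(y_\alpha+|x|)\le\mu$. Thus $\|Vf(x)-f(x)\|\le4\mu$. Since $\|f(x)\|\le4$, the claim follows.

(b) The coordinate equals $(1-\mu)G(|x|)$. We have
$$G(|x|)\ge\frac{3^{1-K}N^{-1/2}}{K-1}\ge3N^{-3/2}.$$

(c) The $y_0$-coordinate of $f(x)$ is $0$, so (b) settles the case $|x|\le2N^{-1/2}$. Otherwise,
$$N^{-1/2}\le|x-m|\le\frac1N\sum_{k=0}^{N-1}|x-U^kx|\le N|x-Ux|.$$
The first component of $UWf(x)$ is within $\mu+\beta$ of $Ux$. Hence the residual is at least $N^{-3/2}-\mu-\beta\ge N^{-2}$. □

### Proof of Theorem 3.1

**Step 1.** *The space.* Let $X$ be the $\ell_2$-sum of countably many copies of each $E_K$, $K\ge K_0$. The corresponding sum of the norms $H$ is a Hilbert norm. By (3.2), the two norms differ by a factor of at most $1+\kappa$.

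Inequality (2.1) holds in $X$. So does (3.4), by Hölder's inequality. These give the asserted bounds on $\delta_X$ and $\rho_X$.

**Step 2.** *The blocks for (i).* On $D$ take $T_K=UW$ and $\xi_K=f(e_1)$. By Lemmas 3.4 and 3.5(a) and induction,
$$\|T_K^k\xi_K-f(U^ke_1)\|\le8k\mu .$$
Every $z\in\operatorname{conv}\{\xi_K,\dots,T_K^n\xi_K\}$ is therefore within $8n\mu$ of $f(\Sigma)$. If $n\le N^{K/4}$, Lemma 3.5(c) gives
$$\|z-T_Kz\|\ge N^{-p-2}-16N^{-K/12}\ge N^{-p-3}. \tag{3.13}$$

**Step 3.** *The blocks for (ii).* Let $M=\lceil N^{K/8}\rceil$. Equip $E_K^M$ with the norm $(M^{-1}\sum_j\|z_j\|^2)^{1/2}$. This space is isometric to the $\ell_2$-sum of $M$ copies of $E_K$.

Let $\mathcal W$ apply $W$ to every component, and define the isometry
$$\mathcal U(z_0,\dots,z_{M-1})=(Uz_{M-1},z_0,\dots,z_{M-2}).$$
On $D^M$ take
$$T_K=\tfrac12(Id+\mathcal U\mathcal W),\qquad \xi_K=(f(e_1),\dots,f(e_1)).$$
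We compare $T_K$ with the linear mapping $\mathcal A=\frac12(Id+\mathcal U)$.

The $j$-th component of $\mathcal A^k\xi_K$ is $f(x)$, where
$$x=\mathbb E\,U^{\lceil(b_k-j)/M\rceil}e_1$$
and $b_k$ is binomial with parameters $k$ and $1/2$. If $k\le M^2$, Chebyshev's inequality gives $|b_k-k/2|<M$ with probability at least $3/4$. On this event the exponent takes at most three values. Hence $|x|\ge1/4$. Lemma 3.5(a) and induction yield
$$\|T_K^k\xi_K-\mathcal A^k\xi_K\|\le4k\mu\qquad(k\le M^2).$$

Let $u=\frac1n\sum_{k<n}\mathcal A^k\xi_K$. Telescoping gives $\|u-\mathcal Uu\|\le16/n$. We have $\mathcal U^{MN}=Id$, and the mean of $\mathcal U^ku$ over one period is $\bar z=(f(m),\dots,f(m))$. Therefore $\|u-\bar z\|\le16MN/n$.

By Lemma 3.5(b), $\|\bar z-T_K\bar z\|\ge\theta N^{-2}/2$. For $N^{K/5}\le n\le N^{K/4}$ we conclude that
$$\|S_n\xi_K-T_KS_n\xi_K\|\ge\frac12N^{-p-2}-8n\mu-\frac{32MN}n\ge N^{-p-3}. \tag{3.14}$$

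**Step 4.** *One mapping for all $n$.* In either case, scale the $K$-th domain and starting point by $N_K^{-1}$. Let $C\subset X$ be the product of the scaled domains, and let $\xi=(N_K^{-1}\xi_K)_K$. The set $C$ is compact and convex, with diameter at most $1$. Define
$$T\big((z_K)_K\big)=\big(N_K^{-1}T_K(N_Kz_K)\big)_K .$$
This mapping is nonexpansive, and in case (ii) it is averaged.

Given a large $n$, let $K$ be least with $n\le N_K^{K/4}$. Then $n>N_{K-1}^{(K-1)/4}\ge N_K^{K/5}$. By (3.13) or (3.14), the $K$-th block alone contributes a residual of at least $N_K^{-p-4}$. Finally $\log n\asymp K^2\log K$, so
$$\log N_K\asymp K\log K\asymp\sqrt{\log n\,\log\log n}.$$
This proves both assertions. □

### Proof of Theorem 3.2

Let $\omega$ be the modulus of convexity of $L_2([0,1];X)$. Let $Z$ be $X^n$ with the norm $(n^{-1}\sum_i\|z_i\|^2)^{1/2}$, for any $n\ge1$. For a finite probability space $\Omega$, both $Z$ and $L_2(\Omega;Z)$ embed isometrically in $L_2([0,1];X)$.

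In Steps 1–3, $T$ is a nonexpansive self-mapping of a closed convex subset of $Z$ of diameter at most $1$. Step 1 is a quantitative form of the classical argument that fixed point sets in strictly convex spaces are convex, applied to the resolvent of $Id-T$. Step 3 uses Maurey's sampling argument, as Bruck does in [6].

**Step 1.** *If $\tau>0$, $0<t\le1$ and $x,y\in F_\tau(T)$, then $u=(x+y)/2$ is within $t$ of $F_{\tau/\omega(t)}(T)$.*

Put $s=\omega(t)/\tau$. Since the domain is invariant, the contraction principle gives a point $z$ with $(1+s)z=u+sTz$. Then
$$(1+s)\|z-x\|\le\|u-x\|+s\|z-x\|+s\tau,$$
and the same holds for $y$. Thus $\|z-x\|$ and $\|y-z\|$ are at most
$$R=\tfrac12\|x-y\|+\omega(t)\le1 .$$

The vectors $z-x$ and $y-z$ have mean $(y-x)/2$ and difference $2(z-u)$. If $\|z-u\|>t$, uniform convexity and Lemma 2.1 give
$$\omega(t)=R-\tfrac12\|x-y\|\ge R\,\omega(2t/R)\ge2\omega(t),$$
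which is impossible. Hence $\|z-u\|\le t$, and $\|z-Tz\|=\|z-u\|/s\le\tau/\omega(t)$.

**Step 2.** *The mean of $2^k$ points of $F_\tau(T)$ is within $kt$ of $F_{\tau\omega(t)^{-k}}(T)$.*

This follows by induction. Approximate the means of the two halves, and apply Step 1 to the two approximating points.

**Step 3.** *Proof of (i) in $Z$.* Let $z=\sum_i\lambda_ix_i$ with $x_i\in F_\sigma(T)$. Draw $2^k$ independent samples with law $\sum_i\lambda_i\delta_{x_i}$, and let $\zeta_k$ be their mean minus $z$.

If $\zeta_k'$ is an independent copy, Jensen's inequality gives $\|\zeta_k-\zeta_k'\|_{L_2}\ge\|\zeta_k\|_{L_2}$. Uniform convexity therefore yields
$$\|\zeta_{k+1}\|_{L_2}\le(1-\omega(1))\|\zeta_k\|_{L_2}.$$
So some sample mean is within $(1-\omega(1))^k$ of $z$. By Step 2,
$$\|z-Tz\|\le2(1-\omega(1))^k+2kt+\sigma\,\omega(t)^{-k}. \tag{3.15}$$

Take $k=\lceil\log(6/\varepsilon)/\omega(1)\rceil$ and $t=\varepsilon/(6k)$. The first two terms are then at most $\varepsilon/3$ each.

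Let $a,b$ be as in Lemma 2.1, and put $d=\delta_X(\varepsilon^2/A)$. For $A$ large, depending only on $X$, we have
$$d\le\min\{a,\ \varepsilon/3,\ \delta_X(bt)\},\qquad A\log(1/\varepsilon)\ge2k+1.$$
Hence $\sigma\le d^{2k+1}\le\frac\varepsilon3\omega(t)^k$, and (3.15) is at most $\varepsilon$. The case $n=1$ is assertion (i).

**Step 4.** *Proof of (ii).* On $C^n\subset Z$ define the nonexpansive self-mapping
$$\hat T(z_0,\dots,z_{n-1})=(Tz_{n-1},Tz_0,\dots,Tz_{n-2}).$$
The point $(x,Tx,\dots,T^{n-1}x)$ and all its cyclic shifts belong to $F_{n^{-1/2}}(\hat T)$. Their mean is $(S_nx,\dots,S_nx)$, whose residual is $\|S_nx-TS_nx\|$. For $n\ge\sigma^{-2}$, Step 3 gives (ii).

If $\delta_X$ is of power type, then $\sigma^{-2}\le\exp(A'\log^2(1/\varepsilon))$ for some $A'$. This gives the last assertion. □

**Remark 3.6.** The exponents in (1.2) differ by a factor $\sqrt{\log\log n}$, and we have not closed this gap. Theorem 3.1 concerns a specially constructed norm. It makes no claim about $L_p$ or about smoothness of power type exactly $2$.

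## 4. Applications

**Convex hulls of approximate fixed points.** Let $\sigma_X(\varepsilon)$ be the supremum of all $\sigma\in[0,1]$ such that $\operatorname{conv}F_\sigma(T)\subset F_\varepsilon(T)$ for every nonexpansive self-mapping of a closed convex subset of $X$ of diameter at most $1$. Bruck [6] proved that $\sigma_X(\varepsilon)>0$ for uniformly convex $X$. In Hilbert spaces it is at least a constant multiple of $\varepsilon^2$.

**Corollary 4.1.** *For the space $X$ of Theorem 3.1, there are $c_1,c_2>0$ such that, for all small $\varepsilon$,*
$$\exp\Big(-c_1\log^2\frac1\varepsilon\Big)\le\sigma_X(\varepsilon)\le\exp\Big(-c_2\frac{\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big).$$
*In particular, (1.1) fails in $X$ for every $\gamma(t)=ct^q$ with $c,q>0$, even for self-mappings of sets of diameter at most $1$.*

*Proof.* The first inequality is Theorem 3.2(i).

For the second, take the largest $K$ with $N_K^{-p-3}\ge\varepsilon$, and rescale $W:D\to D$ by $1/8$. By Lemma 3.5, the points $f(e_i)/8$ have residual at most $\mu$, while their mean has residual at least $N^{-p-2}/8>\varepsilon$. Thus $\sigma_X(\varepsilon)\le\mu$. Here $\log(1/\mu)\asymp K^2\log K$ and $\log(1/\varepsilon)\asymp K\log K$.

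For these points, the right side of (1.1) is at most $2\mu$, and the argument of $\gamma$ is at least $\varepsilon-\mu$. This gives the last claim. □

**Comparison with Halpern and Picard iterations.** Let $\operatorname{diam}C\le1$, and consider Halpern's iteration
$$x_n=\frac1{n+1}x_0+\frac n{n+1}Tx_{n-1}.$$
For linear $T$ it gives $x_n=S_{n+1}x_0$. For any nonexpansive $T$, the numbers $d_n=\|x_n-x_{n-1}\|$ satisfy
$$(n+2)d_{n+1}\le(n+1)d_n+\frac1{n+1}.$$
Hence $\|x_n-Tx_n\|\le d_{n+1}+1/(n+2)=O(\log n/n)$. By Theorem 3.1, these two nonlinear versions of the same linear method can differ by more than any polynomial in the number of steps needed to reach a given residual.

For averaged mappings, $\|T^nx-T^{n+1}x\|=O(n^{-1/2})$ by Baillon and Bruck [3]. Theorem 3.1(ii) thus shows that passing to Cesàro means can destroy a polynomial rate that the iterates already have.

**Viscosity Cesàro iterations.** Let $h:C\to C$ and $\alpha_n\in[0,1]$, and consider
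$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)S_nx_n .$$
Schemes of this type, with constant $h$, go back to Shimizu and Takahashi [14].

**Corollary 4.2.** *If $\delta_X$ is of power type and $\operatorname{diam}C\le1$, then for some $c>0$ and all large $n$,*
$$\|x_{n+1}-Tx_{n+1}\|\le2\alpha_n+\exp(-c\sqrt{\log n}).$$

*Proof.* We have $\|x_{n+1}-S_nx_n\|\le\alpha_n$. Apply Theorem 3.2. □

## 5. Example

Inequality (1.1) does not require $T(C)\subset C$. In that generality, an exponential loss of the kind found in [8] cannot be avoided.

**Example 5.1.** Let $N$ be a large integer. Define $I$, $\ell$, $f$ and $\Sigma$ as in Section 3, now with $L=4$. Put $\theta=N^{-7}$ and $\eta=N^{-10}$, and set
$$H(v,w)=\big(|v|^2+\theta^2|w-\ell(v)|^2\big)^{1/2},\qquad\|(v,w)\|=H(v,w)+\eta\sum_{\alpha\in I}\max\{|w_\alpha|,|v|\}.$$
Then $H\le\|\cdot\|\le(1+4/N)H$, so (2.1) holds.

Let $g(t)=\exp(-(\sqrt N\,t)^{1/3})$ and $G(t)=\int_t^\infty g$. On $f(\Sigma)$, which has diameter at most $2$, define
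$$Tf(x)=\Big(x,\ \big(\ell_\alpha(x)+G(\ell_\alpha(x)+|x|)\big)_{\alpha\in I}\Big).$$

We check that $T$ is nonexpansive. Its derivative at $f(x)$ sends $f(v)$, $v\ne0$, to $(v,w')$, where
$$w'_\alpha=(1-g_\alpha)\ell_\alpha(v)-g_\alpha\frac{\langle x,v\rangle}{|x|},\qquad g_\alpha=g(\ell_\alpha(x)+|x|).$$
Since $|w'_\alpha-\ell_\alpha(v)|\le5\sqrt N\,g(|x|)|v|$, the term $H$ increases by at most $25N^{-11}g(|x|)^2|v|$. None of the maxima increases.

Choose $i$ with
$$\frac{v_i^2}{|v|^2}\ge\frac12\Big(\frac{x_i^2}{|x|^2}+\frac1N\Big),$$
which is possible because both sides sum to $1$. Put $j=\max\{1,\lceil Nx_i^2/|x|^2\rceil\}$ and $\alpha=(i,j)$. Then $\ell_\alpha(x)\le4|x|$ and $|\ell_\alpha(v)|\ge2|v|$. The corresponding maximum decreases by at least
$$g(5|x|)|v|\ge g(|x|)^2|v|.$$
As $\eta\ge25N^{-11}$, the mapping is nonexpansive.

Each vertex moves by at most $G(1)\le\exp(-N^{1/7})$. The barycentre moves by at least $\theta G(N^{-1/2})\ge N^{-8}$.

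The $\ell_2$-sum of these spaces over all large $N$ has a quadratic modulus of convexity. In it, every increasing $\gamma$ for which (1.1) holds on all closed convex sets of diameter at most $2$ satisfies
$$\gamma(N^{-9})\le2\exp(-N^{1/7})$$
for all large $N$. Thus the invariance of $C$, used in Step 1 of the proof of Theorem 3.2, is essential for part (i) of that theorem.

**Conclusion.** Among uniformly convex spaces with a modulus of power type, the worst-case residual of the $n$-th Cesàro mean is $\exp(-(\log n)^{1/2+o(1)})$. This rate occurs in uniformly smooth spaces arbitrarily close to Hilbert space. In those spaces no convex averaging of the Picard iterates has a polynomial worst-case rate, whereas Halpern's iteration does.
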